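# Computational Mechanics without Exact Prediction: Replica Bounds on Minimality, Uniqueness, and Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal states have the least entropy among exactly prescient summaries of a process's past. We extend this theorem to summaries that lose up to $\delta$ bits about the future. Let $\mathbf E_n$ be the information that $n$ conditionally independent futures carry about their common past. For every discrete stationary process, each such summary has entropy at least $\mathbf E_n-n\delta$, and any two share at least $\mathbf E_n-2n\delta$ bits. At $\delta=0$ this gives the classical minimality and uniqueness theorems. When the excess entropy is finite, the first bound, optimized over $n$, is attained up to factors of two in tolerance and entropy and a logarithmic term. For finite alphabets we convert any summary into a recursively updated machine, with losses controlled by the process's synchronization length. If memory also fades exponentially, the least entropy of a deterministic machine with tolerance $\delta$ is $\mathbf E_{1/\delta}$, up to polylogarithmic factors in the index and $O(\log\log(1/\delta))$ bits.

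## I. Introduction

A predictor with limited memory must decide what to forget. Computational mechanics [1, 2] settles the matter when no predictive power may be lost: keep the causal state and nothing else. Shalizi and Crutchfield [2, Thms. 2 and 3] proved that every exactly prescient rival has entropy at least the statistical complexity $C_\mu$. When $C_\mu$ is finite, only relabelings of the causal states attain it.

These theorems say nothing about a rival that makes the slightest error. They also give little guidance when $C_\mu=\infty$, which happens even for small hidden Markov models [3, 4]. Ref. [2] accordingly asks what can be said in general about the *prediction frontier*, the least memory needed at each level of accuracy.

We answer in terms of one sequence. Draw $n$ independent futures from the same past, and let $\mathbf E_n$ be their mutual information with that past. The sequence starts at the excess entropy $\mathbf E$ and increases to $C_\mu$. Put
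$$C_\mu(\delta)=\sup_{n\ge0}\,(\mathbf E_n-n\delta).$$
We prove the following.

1. For every stationary process on a countable alphabet, a rival that loses at most $\delta$ bits has entropy at least $C_\mu(\delta)$. Two such rivals have at least $C_\mu(2\delta)$ bits in common (Thm. 1).
2. If $\mathbf E<\infty$, the function $C_\mu(\delta)$ determines the frontier up to universal constants and a logarithmic term (Thm. 2). If also $C_\mu=\infty$ and $\mathbf E_{2n}/\mathbf E_n\to1$, it is asymptotically exact, and minimal rivals are unique up to a vanishing fraction of their entropy (Thm. 3).
3. On a finite alphabet, when the synchronization length is small compared with $\delta^{-1/4}$, every rival can be replaced by a deterministic finite machine. The loss grows by a factor polynomial in that length and $\log(1/\delta)$, and the entropy by a logarithmic term (Thm. 4).
4. For finite-alphabet processes with exponentially fading memory, partitions, randomized machines and deterministic machines therefore need the same memory to logarithmic order, and $\mathbf E_{1/\delta}$ measures it (Thm. 5).

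None of these statements assumes a hidden Markov model or a finite-dimensional set of causal states.

We first review earlier work and identify the ideas we borrow. We then define rivals and replicas, prove the minimality and uniqueness theorems, and construct the machines. Two examples show that uniqueness needs a hypothesis and that recursion has a price. An appendix lists the standard facts used.

## II. Approaches to Minimal Prediction

### A. Exact Prediction

The theorems of Ref. [2] have been strengthened in several ways that retain exact prescience. Loomis and Crutchfield [5] showed that a finite $\epsilon$-machine minimizes every Rényi entropy among finite predictive models. Wang and Dai [6] state minimality for randomized representations. For recursively updated states, exact prediction of the next symbol is already enough [7].

There are also stability results. Löhr [8] proved that $C_\mu$ is lower semicontinuous in the process. Cifuentes [9] obtains approximately minimal predictive transducers, in the sense of approximate homomorphisms, under a suitably chosen metric.

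### B. Prediction with Error

The information bottleneck [10] poses the trade-off between memory and accuracy as a variational problem. Still, Crutchfield and Ellison [11] recover the causal states from it in the lossless limit. Marzen and Crutchfield [12] show that causal states may replace histories in it.

The closest quantitative results concern finite hidden Markov models. Marzen and Crutchfield [13] give upper bounds on memory through the dimension of the mixed states, and Jurgens and Crutchfield [4] develop that dimension as a measure of complexity. Feng and Meng [14] bound the number of states of a recursive predictor from below by quantizing the next-symbol distribution. Their bound holds for general sources, and they show that it has the right order, $\log(1/\delta)$ bits, for nondegenerate positive two-state models. They also exhibit a statistic that costs much more to maintain than to describe, as happens in the coin problem [15].

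### C. Independent Copies

In Bayesian statistics, the information between a parameter and $n$ samples is a standard measure of the size of a model class [16, 17]. Its comparison with a rate-distortion function appears in Refs. [18, 19]. We treat the causal state as the parameter and entire futures as the samples. The one-rival half of Thm. 1 and the choice of summary in Thm. 2 are that comparison in a new setting. The passage from mutual information to entropy uses the lemma of Li and El Gamal [20].

Deriving inequalities from conditionally independent copies goes back to Zhang and Yeung [21]. The additive accumulation of errors in Lemma 5 was suggested by the truncation bound for matrix product states [22], although the proof is different.

### D. Synopsis

An extension of the minimality theorem should apply to general processes, reduce to the exact theorem at zero tolerance, and be nearly attained. It should also say how far optimal rivals can differ, and whether they can be updated one symbol at a time. The two-rival inequality and the construction of machines address these last two points. To our knowledge they, and their consequences, are new.

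## III. Rivals and Replicas

### A. Processes and Rivals

Let $(X_t)_{t\in\mathbb Z}$ be stationary on a countable alphabet $\mathcal A$. Write $X_{s:t}=X_s\cdots X_{t-1}$, $\overleftarrow X=X_{-\infty:0}$ and $\overrightarrow X=X_{0:\infty}$. Logarithms are to base 2.

We identify the causal state with the random distribution $\mathcal S=\mathrm P(\overrightarrow X\in\cdot\mid\overleftarrow X)$. Then $C_\mu=H[\mathcal S]$, taken to be infinite if $\mathcal S$ is not discrete. The excess entropy is $\mathbf E=I[\overleftarrow X;\overrightarrow X]$, and the process is *finitary* if $\mathbf E<\infty$.

**Definition 1 (Rivals and Deficits).** A *rival* is a countably valued variable $R$ that is conditionally independent of $\overrightarrow X$ given $\overleftarrow X$. When two rivals appear together, the pair is required to be a rival. The *deficit* of $R$ is
$$\Delta(R)=I[\overleftarrow X;\overrightarrow X\mid R].$$

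Every countable partition of the histories is a rival, and so is every randomized one. Prescience means $\Delta(R)=0$.

**Definition 2 (The Frontier).** $\Phi(\delta)=\inf\{H[R]:\Delta(R)\le\delta\}$.

### B. Replicas

**Definition 3 (Replica Information).** Given the process and any rivals under discussion, draw $F_1,F_2,\ldots$ independently from the distribution $\mathcal S$. Put $\mathbf F_n=(F_1,\ldots,F_n)$ and
$$\mathbf E_n=I[\overleftarrow X;\mathbf F_n]=I[\mathcal S;\mathbf F_n],\qquad C_\mu(\delta)=\sup_{n\ge0}(\mathbf E_n-n\delta),$$
with $\mathbf E_0=0$.

The actual future behaves as one more replica.

**Lemma 1 (Replicas Interpolate).** We have $\mathbf E_1=\mathbf E$ and $\mathbf E_n\uparrow C_\mu$. Hence $C_\mu(\delta)\uparrow C_\mu(0)=C_\mu$ as $\delta\downarrow0$. For a finitary process, the increments
$$g_n=\mathbf E_{n+1}-\mathbf E_n=I[\overleftarrow X;\overrightarrow X\mid\mathbf F_n]$$
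are nonincreasing and tend to zero.

*Proof.* By the strong law of large numbers, the infinite sequence $\mathbf F_\infty$ determines the probability that $\mathcal S$ gives to each word. It therefore determines $\mathcal S$. By (A2), $\mathbf E_n\uparrow I[\mathcal S;\mathbf F_\infty]=H[\mathcal S]$. Exchanging the suprema over $n$ and $\delta$ gives the limit of $C_\mu(\delta)$.

The formula for $g_n$ is the chain rule. Expanding $I[\overleftarrow X,\mathbf F_n;\overrightarrow X]$ in two ways gives $g_n=\mathbf E-I[\mathbf F_n;\overrightarrow X]$. The last term increases to $I[\mathcal S;\overrightarrow X]=\mathbf E$. QED.

**Lemma 2 (Deficits Add).** For every rival, $I[\overleftarrow X;\mathbf F_n\mid R]\le n\Delta(R)$.

*Proof.* The $j$th term of the chain rule satisfies
$$I[\overleftarrow X;F_j\mid R,\mathbf F_{j-1}]\le I[\overleftarrow X,\mathbf F_{j-1};F_j\mid R]=\Delta(R),$$
because the replicas are independent given $(\overleftarrow X,R)$. QED.

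## IV. Minimality and Uniqueness

**Theorem 1 (Rivals Have a Common Core).** For every stationary process on a countable alphabet, and all rivals $R,R'$ with $\Delta(R)\le\delta<\infty$ and $\Delta(R')\le\delta'<\infty$,
$$H[R]\ge I[R;\mathcal S]\ge C_\mu(\delta),\tag{1}$$
$$I[R;R']\ge C_\mu(\delta+\delta').\tag{2}$$

*Proof.* The rival is independent of the replicas given the past. By Lemma 2,
$$\mathbf E_n=I[\overleftarrow X,R;\mathbf F_n]=I[R;\mathbf F_n]+I[\overleftarrow X;\mathbf F_n\mid R]\le I[R;\mathbf F_n]+n\delta.$$
Data processing gives $I[R;\mathbf F_n]\le I[R;\mathcal S]$, which proves (1). For (2), observe that
$$\begin{aligned}I[R;\mathbf F_n]&\le I[R;R']+I[R;\mathbf F_n\mid R']\\&\le I[R;R']+I[\overleftarrow X,R;\mathbf F_n\mid R']\\&=I[R;R']+I[\overleftarrow X;\mathbf F_n\mid R']\ \le\ I[R;R']+n\delta'.\end{aligned}$$
Combine the two displays and take the supremum over $n$. QED.

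**Corollary 1 (Causal States Are Stable).** If $C_\mu<\infty$, every rival with $\Delta(R)\le\delta$ satisfies
$$H[\mathcal S\mid R]\le C_\mu-C_\mu(\delta),\qquad H[R\mid\mathcal S]\le H[R]-C_\mu(\delta).$$

*Proof.* Subtract (1) from $H[\mathcal S]$ and from $H[R]$. QED.

*Remark 1.* At $\delta=0$, Eq. (1) is the minimality theorem of Ref. [2]. The first inequality of the corollary is then the Refinement Lemma there, and the two together give the uniqueness theorem. The term $n=1$ gives the excess-entropy bound $\mathbf E\le H[R]$.

*Remark 2.* By Lemma 1, when $C_\mu<\infty$, rivals whose deficits tend to zero and whose entropies tend to $C_\mu$ approach $\mathcal S$ in both conditional entropies.

We next show that (1) is nearly attained. For a finitary process and $\delta>0$, let $n(\delta)$ be the least $n$ with $g_n\le\delta$.

**Theorem 2 (Replicas Determine the Frontier).** Let the process be finitary, $\delta>0$ and $n=n(\delta)$. Then $C_\mu(\delta)=\mathbf E_n-n\delta$, and some rival with deficit at most $\delta$ has entropy at most $\mathbf E_n+\log(\mathbf E_n+1)+6$. Thus
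$$\mathbf E_n-n\delta\ \le\ \Phi(\delta)\ \le\ \mathbf E_n+\log(\mathbf E_n+1)+6.\tag{3}$$
Moreover, for every $K>1$,
$$n\delta\ \le\ \mathbf E_n\ \le\ \frac K{K-1}\,C_\mu(\delta/K).\tag{4}$$

*Proof.* We have $g_j>\delta$ for $j<n$ and $g_j\le\delta$ for $j\ge n$. So $\mathbf E_j-j\delta$ is largest at $j=n$, and $\mathbf E_n\ge n\delta$. It follows that
$$C_\mu(\delta/K)\ge\mathbf E_n-n\delta/K\ge(1-1/K)\mathbf E_n,$$
which is (4). The lower bound in (3) is Thm. 1.

For the upper bound, apply (A6) to $(\overleftarrow X,\mathbf F_n)$. It supplies a seed $W$, which we take independent of the process, and a function $f$ such that $(\overleftarrow X,f(\overleftarrow X,W))$ has the law of $(\overleftarrow X,\mathbf F_n)$. For almost every $w$, the variable $R_w=f(\overleftarrow X,w)$ is a countable partition of the histories. The mean of $H[R_w]$ is at most $\mathbf E_n+\log(\mathbf E_n+1)+4$.

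When $R_w=y$, use the forecast $\mathrm P(\overrightarrow X\in\cdot\mid\mathbf F_n=y)$. By (A1), the mean of $\Delta(R_w)$ is at most $g_n\le\delta$.

By Carathéodory's theorem, the mean of the planar points $(H[R_w],\Delta(R_w))$ is a convex combination of three of them. Draw an independent index $i$ with the corresponding weights, and put $R=(i,R_{w_i})$. Its deficit is the mean deficit, and its entropy exceeds the mean entropy by at most $\log3<2$. QED.

*Remark.* A single partition does almost as well. Let $\bar H$ be the upper bound in (3). Some $w$ satisfies
$$(1-1/K)\,H[R_w]/\bar H+\Delta(R_w)/(K\delta)\le1,$$
since the mean does. That partition has entropy at most $K\bar H/(K-1)$ and deficit at most $K\delta$.

**Theorem 3 (Minimal Rivals Are Nearly Unique).** Let the process be finitary, $\delta>0$ and $n=n(\delta)$. Suppose $R$ and $R'$ have deficits at most $\delta$, and $H[R]\le\Phi(\delta)+s$. Then
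$$H[R\mid R']\le s+2n\delta+\log(\mathbf E_n+1)+6.\tag{5}$$
If in addition $C_\mu=\infty$ and $\mathbf E_{2m}/\mathbf E_m\to1$, then as $\delta\to0$,
$$\Phi(\delta)\sim C_\mu(\delta)\qquad\text{and}\qquad H[R\mid R']\le s+o(\Phi(\delta)).$$

*Proof.* By (2), $I[R;R']\ge\mathbf E_n-2n\delta$. Subtracting this from the bound on $H[R]$ given by (3) yields (5).

If $C_\mu=\infty$, every $g_j$ is positive, so $n$ and $\mathbf E_n$ tend to infinity as $\delta\to0$. Put $m=\lfloor n/2\rfloor$. The increments $g_m,\ldots,g_{n-1}$ exceed $\delta$, whence
$$n\delta\le2(\mathbf E_n-\mathbf E_m)\le2(\mathbf E_{4m}-\mathbf E_m)=o(\mathbf E_n).$$
Both claims now follow from (3) and (5). QED.

*Remark 1.* No bound on $H[R']$ is assumed. Under the additional hypotheses, almost all of a minimal rival can be read off from any rival that is equally accurate. This is the defining property of a minimal sufficient statistic, carried over to positive tolerance and infinite $C_\mu$.

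*Remark 2.* All the proofs so far remain valid when $\overrightarrow X$ is replaced by $X_{0:T}$ and $\mathcal S$ by its marginal $\mathcal S^T$ on $T$ symbols. On a finite alphabet, these finite-horizon versions apply even when $\mathbf E=\infty$.

## V. From Rivals to Machines

### A. Recursion and Synchronization

The next causal state is a function of the present one and the next symbol [2]. An approximate rival need not have this property, and computing it may require the whole past. We now restore recursion. Throughout this section $2\le|\mathcal A|<\infty$, and $h_\mu$ is the entropy rate.

**Definition 4 (Machines).** A *machine* is a finite-valued process $(R_t)$, jointly stationary with $(X_t)$, with two properties. First, $R_0$ is a rival. Second, given all of $(X_t)$ and the states up to time $t$, the state $R_{t+1}$ is drawn from a fixed kernel depending only on $(R_t,X_t)$. The machine is *deterministic* if this kernel is a function. Its entropy and deficit are those of $R_0$, and its *regret* is $\rho=H[X_0\mid R_0]-h_\mu$.

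The regret is the excess logarithmic loss per symbol, and it is at most the deficit.

**Definition 5 (Window Deficit).**
$$\omega(L)=\Delta(X_{-L:0})=\sum_{j\ge L}\big(H[X_0\mid X_{-j:0}]-h_\mu\big).$$
Any $L\ge1$ with $\omega(L)\le\delta$ is a *synchronization length* for $\delta$.

The second expression is the chain rule. Since $\omega(0)=\mathbf E$, a finitary process has a synchronization length for every $\delta>0$.

**Lemma 3 (Horizon Lemma).** Every rival satisfies
$$\Delta(R)\le I[\overleftarrow X;X_{0:L}\mid R]+\omega(L).$$
For a machine, the first term is at most $L\rho$.

*Proof.* The remainder in the chain rule is
$$I[\overleftarrow X;X_{L:\infty}\mid R,X_{0:L}]\le I[\overleftarrow X,R;X_{L:\infty}\mid X_{0:L}]=\omega(L).$$
For a machine, $R_j$ is independent of $X_j$ given $(R_0,X_{0:j})$. Hence $H[X_j\mid R_0,X_{0:j}]\le H[X_j\mid R_j]=h_\mu+\rho$. Sum over $j<L$ and subtract $H[X_{0:L}\mid\overleftarrow X]=Lh_\mu$. QED.

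**Corollary 2 (Vanishing Regret Costs $C_\mu$).** For every stationary process on a finite alphabet, any sequence of machines with regret tending to zero has $\liminf H[R_0]\ge C_\mu$.

*Proof.* Let $\mathbf E_n^T$ be the replica information at horizon $T$. Theorem 1 and Lemma 3 give $H[R_0]\ge\mathbf E_n^T-nT\rho$. Let $\rho\to0$ and then $n\to\infty$ to obtain $H[\mathcal S^T]$. By (A2) this increases to $C_\mu$ with $T$. QED.

### B. The Relay

Fix $0<\delta\le\frac12$, a synchronization length $L$ for $\delta$, and a rival $R$ with $\Delta(R)\le\delta$. Put
$$M=L\log|\mathcal A|+\log(1/\delta).\tag{6}$$
Then $M\ge L+1\ge2$, and $\mathbf E\le L\log|\mathcal A|+\delta$ is finite.

**Lemma 4 (Pruning Lemma).** There is a rival $B$ with at most $2^{M+1}$ values such that $H[B]\le H[R]+\delta$ and $\Delta(B)\le2\delta$.

*Proof.* Call a value of $R$ rare if its probability is below $2^{-M}$. Let $B=R$ when $R$ is not rare. Otherwise let $B$ be the word $X_{-L:0}$, with labels kept distinct from those of $R$. There are at most $2^M+|\mathcal A|^L\le2^{M+1}$ values.

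Use the forecast of $R$ in the first case and that of the window in the second. By (A1) and the nonnegativity of divergence, $\Delta(B)\le\Delta(R)+\omega(L)$.

Let $q$ be the total probability of the rare values. They contribute at least $qM$ to $H[R]$. Their replacements contribute at most $q\log(|\mathcal A|^L/q)$ to $H[B]$. The difference is at most $q\log(\delta/q)\le\delta$. QED.

Let $B_t$ be obtained by applying the encoder of $B$ to the past at time $t$, with independent randomness for each $t$. A *relay* is a register operated as follows.

- It is *loaded* from a word $w$ of length $L$ by drawing from $\mathrm P(B_0\in\cdot\mid X_{-L:0}=w)$.
- When it holds $b$ and reads $x$, it is *advanced* by drawing from $\mathrm P(B_1\in\cdot\mid B_0=b,X_0=x)$.

On conditions of probability zero, it takes a fixed value of $B$ that has positive probability.

The difficulty is that after a few steps the relay and the process no longer have the joint law for which $B$ was designed. We compare the relay with a register that keeps the correct law by consulting the future.

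**Lemma 5 (Clairvoyance Lemma).** Let $\tau\ge0$ be an integer random variable, independent of the process and of the relay's draws, with mean at most $n$, where $n\ge1$. Load a relay at time $-\tau$ from the preceding $L$ symbols, and let $\tilde B$ be its content at time $0$. Then
$$H[\tilde B]\le H[R]+8M\sqrt{n\delta},\qquad\Delta(\tilde B)\le200\,Mn\delta.$$

*Proof.* **The comparison register.** First fix $\tau=t$, and shift time so that loading occurs at $0$. Draw $B_0^\circ$ from $\mathrm P(B_0\in\cdot\mid X_{-L:\infty})$. Given $B_s^\circ=b$, draw $B_{s+1}^\circ$ from $\mathrm P(B_{s+1}\in\cdot\mid B_s=b,X_{s:\infty})$. By induction,
$$(B_s^\circ,X_{s:\infty})\ \text{has the same law as}\ (B_s,X_{s:\infty}).\tag{7}$$

Consider the divergence $D(\text{clairvoyant}\,\|\,\text{relay})$ between the two joint laws of the process and the register's path up to time $t$. The chain rule averages each step under the clairvoyant law. By (7) and stationarity, the divergence therefore equals
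$$I[B_0;\overrightarrow X\mid X_{-L:0}]+t\,I[B_1;X_{1:\infty}\mid B_0,X_0].$$
The first term is at most $\omega(L)\le\delta$. Since $B_1$ is independent of $X_{1:\infty}$ given $(X_{-\infty:1},B_0)$,
$$I[B_1;X_{1:\infty}\mid B_0,X_0]\le I[\overleftarrow X;X_{1:\infty}\mid B_0,X_0]\le\Delta(B)\le2\delta.$$
So the divergence is at most $(2t+1)\delta$.

Now shift time back and average over $\tau$. Let $\nu^\circ$ and $\tilde\nu$ be the laws of $(\overleftarrow X,B^\circ,\overrightarrow X)$ and $(\overleftarrow X,\tilde B,\overrightarrow X)$ at time $0$. Data processing and joint convexity give
$$D(\nu^\circ\|\tilde\nu)\le\kappa:=3n\delta.\tag{8}$$
The pair $(B^\circ,\overrightarrow X)$ still has the law of $(B,\overrightarrow X)$.

**Entropy.** By (8) and (A3), the laws of $B$ and $\tilde B$ are within total variation $v=\min(1,\sqrt\kappa)$. Since $v\ge\delta$, we have $\log(1/v)\le M$. By (A5),
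$$H[\tilde B]\le H[B]+v\log(e2^{M+1}/v)\le H[R]+\delta+4M\sqrt\kappa,$$
which implies the first claim.

**Hellinger error.** Write $I^\circ$ for information under $\nu^\circ$. Under $\tilde\nu$ the register is independent of the future given the past, and the two laws agree on $(\overleftarrow X,\overrightarrow X)$. Hence (8) gives $I^\circ[B^\circ;\overrightarrow X\mid\overleftarrow X]\le\kappa$. Expand $I^\circ[\overleftarrow X,B^\circ;\overrightarrow X]$ in two ways, using $I^\circ[B^\circ;\overrightarrow X]=\mathbf E-\Delta(B)$. The result is
$$I^\circ[\overleftarrow X;\overrightarrow X\mid B^\circ]=\Delta(B)+I^\circ[B^\circ;\overrightarrow X\mid\overleftarrow X]\le2\kappa.\tag{9}$$

Let $Q_b=\mathrm P(\overrightarrow X\in\cdot\mid B=b)$. Form $\lambda^\circ$ from $\nu^\circ$, and $\tilde\lambda$ from $\tilde\nu$, by keeping the past and the register value $b$ and redrawing the future from $Q_b$. The left side of (9) is $D(\nu^\circ\|\lambda^\circ)$. The same kernel is applied to both laws, so $d_H(\lambda^\circ,\tilde\lambda)\le d_H(\nu^\circ,\tilde\nu)$. By (A3),
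$$d_H(\tilde\nu,\tilde\lambda)\le d_H(\tilde\nu,\nu^\circ)+d_H(\nu^\circ,\lambda^\circ)+d_H(\lambda^\circ,\tilde\lambda)\le(2+\sqrt2)\sqrt\kappa.$$
Squaring gives
$$\mathbb E\,d_H^2(\mathcal S,Q_{\tilde B})\le12\kappa.\tag{10}$$

**Deficit.** Let $q_b$ be the marginal of $Q_b$ on $L$ symbols, mixed with the uniform distribution at weight $\delta$. Every word then has $q_b$-probability at least $2^{-M}$. By (10) and (A3), $\mathbb E\,d_H^2(\mathcal S^L,q_{\tilde B})\le24\kappa+4\delta$. By (A1) and (A4),
$$I[\overleftarrow X;X_{0:L}\mid\tilde B]\le(M+3)(24\kappa+4\delta)\le190\,Mn\delta.$$
Lemma 3 adds at most $\delta$. QED.

### C. The Machines

A relay must be reloaded from time to time, and this requires storing $L$ raw symbols. If reloading is infrequent, the stored symbols contribute little entropy.

**Theorem 4 (Rivals Can Be Made Recursive).** Let the alphabet be finite, $0<\delta\le\frac12$ and $\omega(L)\le\delta$, and define $M$ by (6). Let $R$ be any rival with $\Delta(R)\le\delta$.

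(a) There is a machine with deficit at most $400M^4\delta$ and entropy at most
$$H[R]+3/M+12M^{5/2}\sqrt\delta.$$

(b) If $M^4\delta\le1$, there is a deterministic machine with deficit at most $800M^4\delta$ and entropy at most
$$H[R]+2\log M+15.$$

*Proof.* (a) Put $p=M^{-3}$. Take a stationary Markov chain on $\{0,\ldots,L\}$, independent of the process. From $0$ it moves to $1$ with probability $p$ and otherwise stays. From $1\le j<L$ it moves to $j+1$, and from $L$ it moves to $0$.

When the chain is at $j$, a buffer holds the last $j$ symbols. On arrival at $L$ the relay is loaded from the buffer. At all other steps the relay is advanced. The buffer and relay together form a machine. Its stationary version is defined by running from the most recent loading.

Looking backward from time $0$, the chain spends fewer than $L$ steps in $\{1,\ldots,L-1\}$, and a geometric time of mean $1/p$ at $0$, before it reaches $L$. The relay's mean age is thus at most $L+1/p\le2M^3$, and Lemma 5 applies with $n=2M^3$.

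The buffer is nonempty with probability at most $pL\le M^{-2}$, and it has at most $2|\mathcal A|^L\le2^M$ nonempty values. By (A5) its entropy is at most $M^{-2}\log(e2^MM^2)\le3/M$. Adjoining it to the relay cannot increase the deficit. This proves (a).

(b) Put $n=\lceil M^2\rceil\le2M^2$ and reload every $n$ steps. Realize the loading and the $n-1$ advances as functions of independent uniform seeds $\xi=(\xi_0,\ldots,\xi_{n-1})$. For fixed $\xi$, let $H_\xi$ and $\Delta_\xi$ be the relay's entropy and deficit, averaged over the ages $0,\ldots,n-1$.

Conditioning on the seeds increases neither quantity on average. For the deficit this follows from (A1). Lemma 5, applied at each age, gives
$$\mathbb EH_\xi\le\min\{H[R]+12,\ M+1\},\qquad\mathbb E\Delta_\xi\le\bar\Delta:=400M^3\delta.$$
Fix $\xi$ with $H_\xi+\Delta_\xi/\bar\Delta\le\mathbb EH_\xi+1$. Then $H_\xi\le H[R]+13$ and $\Delta_\xi\le(M+2)\bar\Delta\le800M^4\delta$.

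Use these same seeds in every cycle. The machine's state consists of the age, the relay, and a buffer that records the last $L$ symbols of each cycle. All updates are deterministic. Taking the age uniform and independent of the process makes the machine stationary.

The age costs $\log n\le2\log M+1$ bits. Given the age, the buffer costs at most $(L/n)L\log|\mathcal A|\le1$ bit, and the relay costs $H_\xi$. The deficit is at most $\Delta_\xi$. QED.

*Remark 1.* Neither machine needs an infinite history. From its first complete loading onward, it depends only on symbols it has read.

*Remark 2.* Suppose $\omega(L)$ decays faster than every power of $L$. Then $M=\delta^{-o(1)}$, and part (a) turns any rival of deficit $\delta$ into a machine of deficit at most $\delta^{1-o(1)}$ at a cost of $o(1)$ bits.

**Theorem 5 (The Frontier under Fading Memory).** Let the alphabet be finite and suppose $\omega(L)$ decays exponentially. Let $\Theta(\delta)$ be the infimum of the entropy over any one of these classes:

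- rivals with deficit at most $\delta$;
- machines, or deterministic machines, with deficit at most $\delta$;
- machines, or deterministic machines, with regret at most $\delta$.

Then, with $u=\log(1/\delta)$ and for all sufficiently small $\delta$,
$$\mathbf E_{\lfloor u^{-2}/\delta\rfloor}-1\ \le\ \Theta(\delta)\ \le\ \mathbf E_{\lceil u^6/\delta\rceil}+3\log u+O(1).\tag{11}$$
In particular, $\Theta(\delta)/\log(1/\delta)$ has the same upper and lower limits as $\mathbf E_n/\log n$, and
$$\frac1U\int_1^U\big|\Theta(2^{-u})-\mathbf E_{\lfloor2^u\rfloor}\big|\,du=O(\log U).\tag{12}$$
The implied constants depend only on the process.

*Proof.* There is a synchronization length $L=O(u)$. The window $X_{-L:0}$ is itself a deterministic machine. So $\Theta(\delta)=O(u)$ and, by Thm. 1, $C_\mu(\delta)=O(u)$. Also $\mathbf E_n\le C_\mu(1/n)+1=O(\log n)$.

By Lemma 3, every member of every listed class has deficit at most $(L+1)\delta\le u^2\delta$. Theorem 1 gives the lower bound.

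For the upper bound put $\delta_1=\delta u^{-9/2}$ and $n=n(\delta_1)$. By (4),
$$n\delta_1\le\mathbf E_n\le2C_\mu(\delta_1/2)=O(u),$$
so $n\le u^6/\delta$ for large $u$. Theorem 2 gives a rival with deficit at most $\delta_1$ and entropy at most $\mathbf E_n+\log u+O(1)$. At tolerance $\delta_1$ we may take $M=O(u)$, so $800M^4\delta_1\le\delta$ for large $u$. Theorem 4(b) gives a deterministic machine that belongs to every listed class and costs a further $2\log u+O(1)$ bits. This proves (11).

The statement about limits follows because $\mathbf E_n$ is monotone and both indices in (11) have logarithm $u+O(\log u)$.

Finally, put $a(u)=\mathbf E_{\lfloor2^u\rfloor}$ and $s=7\log U$. Outside a bounded initial interval, the integrand in (12) is at most $a(u+s)-a(u-s)+O(\log U)$. The integral of $a(u+s)-a(u-s)$ over $[1,U]$ is at most $2s\,a(U+s)=O(U\log U)$. QED.

*Remark.* The hypothesis says that $H[X_0\mid X_{-L:0}]$ converges exponentially to $h_\mu$. It holds for path-mergeable hidden Markov models [23]. It also holds whenever the next-symbol probabilities are bounded below and depend exponentially weakly on remote symbols, whatever the dimension of the space spanned by the causal states.

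## VI. Bounds on Further Improvement

The first example shows that the conclusion $H[R\mid R']=o(\Phi)$ in Thm. 3 can fail without its regularity hypothesis.

**Proposition 1 (Uniqueness Can Fail).** There are a finitary process on a countable alphabet and tolerances $\delta_k\to0$ with $\Phi(\delta_k)\to\infty$, such that each $\delta_k$ admits two exactly minimal partitions $R,R'$ with $H[R\mid R']=\Phi(\delta_k)/3$.

*Proof.* Let $(b_t)$ be independent fair bits. Independently, let $(J_t)$ be i.i.d. lags of finite mean whose support is the set of powers of two. Put $X_t=(b_t,J_t,b_{t-J_t})$.

The future repeats the past bits $b_{-i}$ for $i$ in a random set $T$ that is independent of the past, and otherwise says nothing about the past. The probabilities
$$w_i=\mathrm P(i\in T)=1-\prod_{j\ge i}\big(1-\mathrm P(J_0=j)\big)$$
are positive, nonincreasing, and constant on each block $2^k<i\le2^{k+1}$. Also $\mathbf E=\sum_iw_i\le\mathbb EJ_0<\infty$.

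For a rival $R$, put $y_i=I[b_{-i};R\mid b_{-1},\ldots,b_{-i+1}]$. Then $0\le y_i\le1$ and $\sum_iy_i\le H[R]$. The chain rule gives, for every $m$,
$$\Delta(R)=H[(b_{-i})_{i\in T}\mid R,T]\ge\sum_iw_i(1-y_i)\ge\sum_{i>m}w_i+w_m\big(m-H[R]\big).$$
So $\Phi(\sum_{i>m}w_i)=m$, attained by keeping the last $m$ bits.

Take $m=3\cdot2^{k-1}$. Let $R$ and $R'$ both keep the last $2^k$ bits, and let them keep complementary halves of the next block. Both are minimal, and $H[R\mid R']=m/3$. QED.

The second example shows that a power of $M$ is unavoidable in Thm. 4(a).

**Proposition 2 (Recursion Has a Price).** There are processes on three symbols, with tolerances $\delta$, synchronization lengths $L$ and arbitrarily large $M$, for which every machine with deficit at most $M^{1/21}\delta$ has entropy at least $\Phi(\delta)+\frac1{125}\log M$.

*Proof.* Put $\alpha=2\pi\sqrt2$. The distance from $j\sqrt2$ to the integers is at least $1/(4j)$, so $|e^{ij\alpha}-1|\ge1/j$ for $j\ge1$.

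Fix a small $p>0$. At each time, independently, the process emits $0$ with probability $1-p$ and a mark with probability $p$. A mark is $a$ with probability $\frac12+\frac14\cos(\alpha m)$ and $b$ otherwise, where $m$ counts the zeros since the previous mark. Let $z_t=e^{i\alpha m_t}$, where $m_t$ is this count at time $t$.

The future depends on the past only through the type of its first mark. If $G$ zeros precede that mark in the future, its type is $a$ with probability $\frac12+\frac14\mathrm{Re}(z_0e^{i\alpha G})$. The variable $G$ is geometric and independent of the past. Hence $\omega(L)\le(1-p)^L$.

Divide the unit circle into $k=\lceil3/\sqrt\delta\rceil$ equal arcs and forecast from the center of the arc containing $z_0$. The mark probabilities lie in $[\frac14,\frac34]$ and are in error by at most $\pi/(4k)$, so the deficit is at most $5/k^2\le\delta$. Thus
$$\Phi(\delta)\le\tfrac12\log(1/\delta)+2.\tag{13}$$

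Now take a machine with entropy $H$ and deficit at most $1/128$. Put $\hat z_t=\mathbb E[z_t\mid R_t]$, a fixed function of $R_t$. For small $p$ we have $|\mathbb Ee^{2i\alpha G}|\le\frac12$. Pinsker's inequality then gives
$$\Delta(R_0)\ge\tfrac18\,\mathbb E\big[\mathrm{Re}\big((z_0-\hat z_0)e^{i\alpha G}\big)^2\big]\ge\tfrac1{32}\big(1-\mathbb E|\hat z_0|^2\big).$$
So $\mathbb E|\hat z_0|^2\ge\frac34$, and therefore $\mathrm P(|\hat z_0|\ge\frac12)\ge\frac23$.

Let $V=\mathbb E[z_1\mid R_0,X_0]$. It equals $e^{i\alpha}\hat z_0$ if $X_0=0$, and $1$ otherwise. By Def. 4, $\hat z_1=\mathbb E[V\mid R_1]$. Stationarity gives
$$\mathbb E|V-\hat z_1|^2=\mathbb E|V|^2-\mathbb E|\hat z_1|^2\le p.$$
Also $\mathbb E|V-e^{i\alpha}\hat z_0|^2\le4p$. By the triangle inequality in $L^2$,
$$\mathbb E|\hat z_j-e^{ij\alpha}\hat z_0|^2\le9j^2p.\tag{14}$$

Put $N=2^{6(H+1)}$. Call a state good if its probability is at least $1/N$ and its value of $|\hat z|$ is at least $\frac12$. There are at most $N$ good states. Markov's inequality, applied to $-\log\mathrm P(R_0)$, shows that they have total probability at least $\frac23-\frac16=\frac12$.

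In a stretch of $J=\lceil4N\rceil$ steps, the expected number of visits to good states is at least $J/2$. At most $N$ of these are the last visit to their state within the stretch. So with probability at least $\frac14$, the state $R_0$ is good and recurs within $J$ steps. For some $1\le j\le J$, then, $R_0$ is good and equals $R_j$ with probability at least $1/(4J)$. On this event $|\hat z_j-e^{ij\alpha}\hat z_0|\ge1/(2J)$. By (14), $J^5\ge1/(144p)$. Since $J\le2^{6H+9}$,
$$H\ge\tfrac1{30}\log(1/p)-2.\tag{15}$$

Finally take $\delta=p^{1/20}$ and $L=\lceil p^{-1}\ln(1/\delta)\rceil$. As $p\to0$, we have $\log M\sim\log(1/p)$ and $M^{1/21}\delta\to0$. So (15) applies to every machine in the statement. It exceeds (13) by $\frac1{120}\log(1/p)-4$, which is eventually at least $\frac1{125}\log M$. QED.

## VII. Concluding Remarks

### A. Discussion

Excess entropy and statistical complexity are the two ends of the sequence $\mathbf E_n$, and the terms between them govern approximate prediction. A rival that loses $\delta$ bits about one future loses at most $n\delta$ bits about $n$ futures. Every accurate rival must therefore keep most of what those futures reveal. This gives the lower bound. Since all accurate rivals must keep the same information, it also limits how much they can differ.

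Recursion rests on a similar observation. A register can keep exactly the right law if it is allowed to consult the future, and the information it takes from the future at each step is at most its deficit. Denying it that information has a cost that adds over time.

### B. Limitations

1. The upper bounds concern the entropy of the states. They do not show that the number of states is minimal.
2. The upper bounds for the whole future require $\mathbf E<\infty$. Otherwise no rival of finite entropy has finite deficit, and a finite horizon must be used.
3. When $\mathbf E_n$ grows like a power of $n$, Thm. 2 fixes the frontier only up to constant factors.
4. Theorem 4 needs a finite alphabet and is useful only when synchronization is fast enough. Proposition 2 places the best exponent of $M$ in part (a) between $1/21$ and $4$. We have not determined it.
5. The constructions assume that the law of the process is known, and we make no claim about their computational cost.

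### C. Directions for Future Work

Three questions remain. The first is the best exponent in Thm. 4. The second is whether the $O(\log\log(1/\delta))$ discrepancy in (12) can be reduced to a constant. The third is how well $\mathbf E_n$ can be estimated from one sample path, where approximate recurrences of a history would have to stand in for replicas.

## Appendix A: Information-Theoretic Facts

Mutual information for general variables, with its chain rule and data-processing inequality, is as in Ref. [24]. We write $D$ for relative entropy in bits, $\mathrm{TV}$ for total variation distance, and $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**(A1)** For a rival $R$ and any forecasts $Q_r$, we have $\Delta(R)\le\mathbb E\,D(\mathcal S\|Q_R)$. Equality holds for $Q_r=\mathrm P(\overrightarrow X\in\cdot\mid R=r)$. The same is true at finite horizons. In particular, refining a rival cannot increase its deficit.

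**(A2)** $I[Y;Z_1,\ldots,Z_n]\uparrow I[Y;Z_1,Z_2,\ldots]$ as $n\to\infty$.

**(A3)** The distance $d_H$ is a metric and does not increase when the same kernel is applied to both arguments. Also $d_H^2\le D$, $d_H^2\le2\,\mathrm{TV}$ and $\mathrm{TV}\le\sqrt D$.

**(A4)** If $P\le2^MQ$, then $D(P\|Q)\le(M+3)\,d_H^2(P,Q)$. This standard bound [25] follows by integrating, with $x=dP/dQ$ and $V=2^M$, the inequality
$$x\ln x-x+1\le(2+\ln V)(\sqrt x-1)^2\qquad(0\le x\le V,\ V\ge1).$$

**(A5)** Let $0<v\le1$. Suppose a variable differs from a fixed value with probability at most $v$, and then takes one of $N$ values. Its entropy is at most $v\log(eN/v)$. By maximal coupling and Fano's inequality, the same quantity bounds the entropy difference of two laws on $N$ points within total variation $v$.

**(A6)** *Strong functional representation* [20, Thm. 1]. Let $Y,Z$ take values in Polish spaces, with $I=I[Y;Z]<\infty$. Their joint law can be realized with $Z=f(Y,W)$, where $W$ is independent of $Y$ and $H[Z\mid W]\le I+\log(I+1)+4$.
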